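# The Worst-Case Variance Tolerance of Equal-Weight Gaussian Mixtures at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the noise variance must be known for maximum likelihood to recover the means of an equal-weight isotropic Gaussian mixture with $K$ components in $\mathbb R^d$. The data have variance $\sigma^2$ and the likelihood uses $\rho^2\sigma^2$. We study global maximizers of the population likelihood, for fixed distinct means, as the signal-to-noise ratio (SNR) tends to zero.

We prove that $|1-\rho^2|=o(\mathrm{SNR}^{\lfloor K/2\rfloor})$ always suffices, and that this condition is sharp. For $K\ge4$ and $d\ge\lceil K/2\rceil+1$, every collinear configuration is misestimated when $1-\rho^2$ is a large enough constant times $\mathrm{SNR}^{\lfloor K/2\rfloor}$.

The failure follows from a general principle. If $d\ge K-1$, $j\ge2$ and $\mathrm{SNR}^j\ll1-\rho^2\ll\mathrm{SNR}^{j-1}$, then in the limit the fitted means reproduce the first $2j-1$ moments of the true means and *minimize* the radial moment of order $2j$. For collinear means this produces a discontinuous transition at an explicit threshold for each $2\le j\le K/2$. Past it, the fitted means merge into at most $2j-1$ points. As a consequence, the under-smoothing bias is not monotone in $\rho$, contrary to an expectation of Serov, Balanov and Bendory. For $K=8$ and $d\ge6$, monotonicity can fail by an arbitrarily large factor.

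## 1 Introduction

### 1.1 Problem description

Mixture models are often fitted with a noise variance that was calibrated in advance. Suppose that the observations have density

$$p_{\boldsymbol\mu^\star,\sigma}(y)=\frac1K\sum_{k=1}^K\varphi_d(y;\mu_k^\star,\sigma^2I_d),$$

where $\varphi_d$ is the Gaussian density, and that the means are fitted with variance $\tau^2$. With unlimited data, maximum likelihood returns a *population target*

$$\boldsymbol\mu_\tau^\star\in\operatorname*{arg\,min}_{\boldsymbol\mu\in(\mathbb R^d)^K}D(\boldsymbol\mu),\qquad D(\boldsymbol\mu)\triangleq D_{\rm KL}(p_{\boldsymbol\mu^\star,\sigma}\,\|\,p_{\boldsymbol\mu,\tau}).\tag{1.1}$$

Serov, Balanov and Bendory [18] described this target by a phase diagram in the SNR and the ratio $\rho=\tau/\sigma$. For each fixed $\rho<1$ (under-smoothing), they showed that the normalized mean-squared error (MSE) is at least of order $\mathrm{SNR}^{-1}$ at low SNR. For $\rho>1$ (over-smoothing), they showed that the fully collapsed configuration becomes locally stable when $\rho^2-1$ passes a constant multiple of the SNR. They also expected the under-smoothing bias to grow monotonically as $\rho$ decreases [18, Remark 3.6].

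These results leave the neighborhood of the line $\rho=1$ unresolved, and so we ask:

> *How fast must $\rho$ approach $1$, as the SNR decreases, for the target to approach the true means?*

The collapse threshold suggests the answer $|1-\rho^2|\ll\mathrm{SNR}$. This condition says that the error $\sigma^2-\tau^2$ is negligible compared with the signal power. We show that it can be very far from sufficient.

### 1.2 Estimation near correct specification

The next statement summarizes Sections 3 and 4.

**Theorem 1.1 (Informal theorem: the phase diagram near $\rho=1$).** *Fix $K$, $d$ and distinct true means, and let $\mathrm{SNR}\to0$.*

1. *Worst-case tolerance. If $|1-\rho^2|\ll\mathrm{SNR}^{\lfloor K/2\rfloor}$, the target converges to the truth. For $K\ge4$ and $d\ge\lceil K/2\rceil+1$, the exponent is optimal.*
2. *Limit of the target. Let $d\ge K-1$, $j\ge2$ and $\mathrm{SNR}^j\ll1-\rho^2\ll\mathrm{SNR}^{j-1}$. Every limit of the target minimizes $\sum_k\|\mu_k\|^{2j}$ among the configurations whose first $2j-1$ moments are correct.*
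3. *Cascade. Let the means be collinear and $d\ge K-1$. For each $2\le j\le K/2$, the target jumps at $1-\rho^2\sim c_j\mathrm{SNR}^j$, with $c_j$ explicit, to a limiting configuration with at most $2j-1$ distinct points. Over-smoothing with $\rho^2-1\ll\mathrm{SNR}$ has no limiting effect on these means.*

Table 1 gives an example. As the fitted variance decreases, six means merge into three and then into two. The second merger halves the error, so a better variance estimate can give worse means.

**Table 1.** Low-SNR limits for six collinear means with coordinates $(\pm7,\pm8,\pm15)$ in dimension $d\ge5$.

| Mismatch | Limit of the target | Limit of the MSE |
|---|---|---|
| $0\le\rho^2-1\ll\mathrm{SNR}$ | true means | $0$ |
| $0\le1-\rho^2\le0.025\,\mathrm{SNR}^3$ | true means | $0$ |
| $0.027\,\mathrm{SNR}^3\le1-\rho^2\ll\mathrm{SNR}^2$ | $-13,\,0,\,13$, each twice | $3/13\approx0.231$ |
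| $0.145\,\mathrm{SNR}^2\le1-\rho^2\ll\mathrm{SNR}$ | $\pm13\sqrt{2/3}$, each three times | $2-10\sqrt6/13\approx0.116$ |

### 1.3 The role of directions without signal

The following informal calculation explains the mechanism. Take four means on a line in $\mathbb R^3$, and let $1-\rho^2$ be a small multiple of $\mathrm{SNR}^2$.

Under-smoothing leaves some variance unexplained in the two directions orthogonal to the line. The fit can absorb it by moving the means slightly off the line. Such a displacement is affordable only if it is uncorrelated with all quadratic functions of the position along the line. Four distinct positions admit one displacement pattern of this kind, whereas two coincident pairs admit two.

Merging the means in pairs therefore lowers $D$ by about $(1-\rho^2)^2/4$. For symmetric means, it preserves three moments and changes the normalized fourth moment by some $\Delta$, at a cost of about $\Delta^2\mathrm{SNR}^4/48$. Merging wins once $1-\rho^2>|\Delta|\,\mathrm{SNR}^2/\sqrt{12}$.

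### 1.4 Related work

The interpretation of (1.1) as the limit of a misspecified estimator is classical [19]. Dwivedi et al. [8] studied expectation-maximization for misspecified Gaussian mixtures. The closest work is [18], whose model and error measure we use. In deterministic annealing [16], clusters split as the fitted variance is lowered. The transitions in Table 1 run in the opposite direction.

At the correct variance, low-SNR likelihood maximization matches moments one order at a time. Katsevich and Bandeira [12] proved this for general mixtures, and Fan et al. [9] for orbit recovery, following [3]; see also [2]. Theorem 3.1 shows where this process stops under misspecification, and what replaces the next stage.

Hermite expansions and Gauss quadrature are central to the minimax theory of Wu and Yang [20] and its multivariate extensions [7, 5]. Those works, including the recent treatment of an unknown common covariance in [5], concern estimation in a model that contains the truth. They do not describe the target (1.1).

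Two ingredients of our proofs come from other areas.

- The eigenvalues of kernel matrices in the flat limit were analyzed for fixed nodes by Schaback [17], Barthelmé and Usevich [4], and Diab and Batenkov [6]. Lemma A.4 is a version for nodes that move and may collide.
- The extrema of a power sum, given the lower power sums, were determined by Arnold, Givental, Kostov and Meguerditchian [1, 10, 13, 15]; see also [14]. Lemma 4.1 is a case of their theory, and we include a short proof for completeness.

Our contribution is the reduction of the misspecified likelihood to these objects, together with the resulting tolerance exponent, thresholds and counterexamples.

## 2 Preliminaries and theoretical framework

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $a_+=\max(a,0)$, and $a\ll b$ for $a=o(b)$. Constants may depend on $K$, $d$, the true means and the moment order, but not on $\sigma$ or $\rho$.

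### 2.1 Model and asymptotic regime

Fix $K\ge2$, $d\ge1$ and pairwise distinct true means. After a translation and a rescaling, we assume

$$\sum_k\mu_k^\star=0,\qquad\frac1K\sum_k\|\mu_k^\star\|^2=1,\qquad\text{so that}\quad\mathrm{SNR}=\sigma^{-2}.\tag{2.1}$$

Examples are written before this normalization. Let $E$ be the span of the true means, and let $r=\dim E$. The normalized error is

$$\mathrm{MSE}\triangleq\min_{\pi\in S_K}\frac{\sum_k\|\mu^\star_{\tau,\pi(k)}-\mu_k^\star\|^2}{\sum_k\|\mu_k^\star\|^2}.$$

All limits are taken along sequences $(\sigma,\rho)$ with $\sigma\to\infty$. For each term of the sequence, $\boldsymbol\mu_\tau^\star$ is an arbitrary global minimizer in (1.1). We assume neither uniqueness nor a compact parameter set.

### 2.2 Moments and polynomial spaces

For $\boldsymbol v\in(\mathbb R^d)^K$, define

$$M_n(\boldsymbol v)\triangleq\frac1K\sum_kv_k^{\otimes n},\qquad\mathcal V_m\triangleq\{\boldsymbol v:M_n(\boldsymbol v)=M_n(\boldsymbol\mu^\star)\text{ for }1\le n\le m\}.$$

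For $m\ge2$, the second moment shows that $\mathcal V_m$ is a compact subset of $E^K$.

For $m\ge K$, the set $\mathcal V_m$ consists of the permutations of $\boldsymbol\mu^\star$. To see this, choose a linear functional that is injective on the union of the two configurations. The two images have the same first $K$ power sums, so they are equal as multisets by Newton's identities.

Fix $j\ge2$, and define

$$\mathcal P(\boldsymbol v)\triangleq\{(q(v_k))_{k=1}^K:\ q\text{ a polynomial},\ \deg q<j\},\qquad\Gamma_n(\boldsymbol v)\triangleq\frac1K\big(\langle v_k,v_l\rangle^n\big)_{k,l=1}^K.$$

Since $\xi^\top\Gamma_n(\boldsymbol v)\xi=\frac1K\|\sum_k\xi_kv_k^{\otimes n}\|^2$, each $\Gamma_n(\boldsymbol v)$ is positive semidefinite. The common kernel of $\Gamma_0(\boldsymbol v),\dots,\Gamma_{j-1}(\boldsymbol v)$ is $\mathcal P(\boldsymbol v)^\perp$.

The dimension of $\mathcal P(\boldsymbol v)$ is the rank of a Gram matrix of monomials, whose entries are moments of order at most $2j-2$. Hence

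$$N_j\triangleq K-\dim\mathcal P(\boldsymbol v)$$

is the same for all $\boldsymbol v\in\mathcal V_{2j-2}$. Affine polynomials show that $N_j\le K-r-1$. For $\boldsymbol v\in\mathcal V_{2j-2}$, let

$$0\le\theta_1(\boldsymbol v)\le\dots\le\theta_{N_j}(\boldsymbol v)$$

be the eigenvalues of the quadratic form $\Gamma_j(\boldsymbol v)/j!$ restricted to $\mathcal P(\boldsymbol v)^\perp$.

Finally, for $c\in\mathbb R$ and $\lambda\ge0$, put

$$\psi_c(\lambda)\triangleq\min_{\omega\ge0}\Big\{\tfrac12(\omega-c)^2+\omega\lambda\Big\}=\tfrac12c^2-\tfrac12(c-\lambda)_+^2.\tag{2.2}$$

The minimum is attained at $\omega=(c-\lambda)_+$. The function $\psi_c$ is nondecreasing. It is constant if $c\le0$, and $0\le\psi_c(\lambda)\le c\lambda$ if $c\ge0$.

## 3 Mean estimation near correct specification

### 3.1 The limit of the population target

Our main theorem applies to every configuration of distinct means. It is proved in Appendix B.1.

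**Theorem 3.1 (Moment matching and moment minimization).** *Fix $j\ge2$, and suppose that $|1-\rho^2|=o(\mathrm{SNR}^{j-1})$.*

1. *For large $\sigma$, targets exist and are uniformly bounded. Every limit point lies in $\mathcal V_{2j-1}$.*

*Suppose in addition that $d\ge r+N_j$, which holds whenever $d\ge K-1$.*

2. *If $(1-\rho^2)/\mathrm{SNR}^j\to+\infty$, every limit point minimizes $\frac1K\sum_k\|v_k\|^{2j}$ over $\mathcal V_{2j-1}$.*
3. *If $(1-\rho^2)/\mathrm{SNR}^j\to c\in[0,\infty)$, every limit point minimizes over $\mathcal V_{2j-1}$ the function*

$$\Lambda_c(\boldsymbol v)\triangleq\frac{\|M_{2j}(\boldsymbol v)-M_{2j}(\boldsymbol\mu^\star)\|^2}{(2j)!}+\sum_{i=1}^{N_j}\psi_c(\theta_i(\boldsymbol v)).\tag{3.1}$$

The limiting problem in part 2 does not involve the true moment of order $2j$. The fit makes its own radial moment as small as the lower moments allow.

### 3.2 The worst-case tolerance

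If three moments determine the true means, part 1 shows that $|1-\rho^2|=o(\mathrm{SNR})$ is enough. The next corollary gives the requirement in the worst case.

**Corollary 3.2 (Sharp tolerance exponent).**

1. *For every fixed configuration and every $d$, the condition $|1-\rho^2|=o(\mathrm{SNR}^{\lfloor K/2\rfloor})$ implies $\mathrm{MSE}\to0$.*
2. *Let $K\ge4$ and $d\ge\lceil K/2\rceil+1$. For every collinear configuration and every sufficiently large constant $c$, the MSE at $1-\rho^2=c\,\mathrm{SNR}^{\lfloor K/2\rfloor}$ has a positive limit.*

Part 1 is Theorem 3.1(1) with $j=\lfloor K/2\rfloor+1$, since then $2j-1\ge K$. Part 2 is Theorem 4.2(1) below with $j=\lfloor K/2\rfloor$.

The failure is not confined to lines. It is typical when many means lie in a low-dimensional subspace, as we prove in Appendix B.2.

**Proposition 3.3 (Generic low-dimensional configurations).** *Let $j\ge2$, $r\ge1$, $d\ge K-1$ and $Kr\ge\binom{r+2j-1}{r}$. For Lebesgue-almost every configuration of $K$ means in a given $r$-dimensional subspace,*

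$$\mathrm{SNR}^j\ll1-\rho^2\ll\mathrm{SNR}^{j-1}\quad\Longrightarrow\quad\liminf\mathrm{MSE}>0.$$

For example, five generic coplanar means in $\mathbb R^4$ are misestimated when $\mathrm{SNR}^2\ll1-\rho^2\ll\mathrm{SNR}$. For fixed $r$, the proposition allows $j$ of order $K^{1/r}$.

## 4 Collinear Gaussian mixtures

In this section $\mu_k^\star=x_ke$, where $e$ is a unit vector and $x_1<\dots<x_K$. We identify $E$ with $\mathbb R$ and write $m_n$ for the scalar moment $M_n$. The proofs are in Appendix C.

### 4.1 The cascade

For a sorted vector $\boldsymbol u\in\mathbb R^K$, call an index $k$ a *gap* if $u_k<u_{k+1}$. Call $\boldsymbol u$ *$j$-spread* if it has $j$ gaps of which no two are consecutive integers.

**Lemma 4.1 (Extremal configuration; cf. [1, 13, 15]).** *Let $2\le j\le K/2$. Exactly one sorted vector $\boldsymbol x^{(j)}\in\mathcal V_{2j-1}$ is not $j$-spread. It is the unique sorted minimizer of $m_{2j}$ on $\mathcal V_{2j-1}$. It has at most $2j-1$ distinct entries, and $m_{2j}(\boldsymbol x^{(j)})<m_{2j}(\boldsymbol x)$.*

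The vector $\boldsymbol x^{(j)}$ is an equal-weight analogue of the $j$-point Gauss quadrature rule for the true means. The two coincide when the Gauss weights are multiples of $1/K$.

Under the normalization (2.1), define

$$h_j(\boldsymbol v)\triangleq\min_{\deg q<j}\frac1K\sum_k\big(v_k^j-q(v_k)\big)^2$$

and

$$c_j\triangleq\frac{h_j(\boldsymbol x^{(j)})}{j!}+\sqrt{\frac2{(2j)!}}\,\Big(m_{2j}(\boldsymbol x)-m_{2j}(\boldsymbol x^{(j)})\Big)>0.\tag{4.1}$$

**Theorem 4.2 (Discontinuous transitions).** *Let the means be collinear, $2\le j\le K/2$ and $d\ge K-j+1$.*

1. *If $1-\rho^2=o(\mathrm{SNR}^{j-1})$ and $\liminf(1-\rho^2)/\mathrm{SNR}^j>c_j$, the target converges to $\boldsymbol x^{(j)}$ up to permutation.*
2. *If $\rho\le1$ and $\limsup(1-\rho^2)/\mathrm{SNR}^j<c_j$, every limit point lies in $\mathcal V_{2j}$. In particular, $\mathrm{MSE}\to0$ if $K=2j$.*

Thus the limiting moment of order $2j$ jumps from $m_{2j}(\boldsymbol x)$ to $m_{2j}(\boldsymbol x^{(j)})$ at the threshold. When $d\ge K-1$, all $\lfloor K/2\rfloor-1$ of these jumps occur.

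The cascade needs both under-smoothing and directions without signal.

**Proposition 4.3 (The cascade is one-sided).** *Let the means be collinear, and let $|1-\rho^2|=o(\mathrm{SNR})$. If $d=1$, or if $\rho\ge1$, then $\mathrm{MSE}\to0$.*

### 4.2 The bias is not monotone

Write $\mathrm{MSE}(\rho)$ for the error at a given $\sigma$. Define $\rho_j$ by $1-\rho_j^2=\mathrm{SNR}^{j-1/2}$, so that $\rho_2<\rho_3<\rho_4<1$ at low SNR.

**Corollary 4.4 (A better variance can give worse means).**

1. *For the collinear means $(\pm7,\pm8,\pm15)$ in dimension $d\ge5$,*

$$\lim\mathrm{MSE}(\rho_2)=2-\frac{10\sqrt6}{13}<\frac3{13}=\lim\mathrm{MSE}(\rho_3).$$

2. *For every $R>0$ and $d\ge6$, there are eight distinct collinear means such that $\mathrm{MSE}(\rho_4)>R\cdot\mathrm{MSE}(\rho_3)>0$ for all sufficiently large $\sigma$.*

Hence the monotonicity expected in [18, Remark 3.6] does not hold, even up to a factor depending only on $K$ and $d$.

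## 5 Discussion and outlook

For collinear means in high enough dimension, the region of correct recovery is strongly asymmetric. It contains every overestimate of the variance of relative size $o(\mathrm{SNR})$, while an underestimate of relative size of order $\mathrm{SNR}^{\lfloor K/2\rfloor}$ can already cause failure. Proposition 4.3 gives two safeguards in this case: err slightly on the side of a larger variance, or project the data onto the signal line before fitting. The cascade also shows that nearly coincident fitted means need not indicate an overestimated variance.

**Future work.** Our results concern global population optimizers with $K$, $d$ and the means fixed. They do not quantify how small the SNR must be, and they do not address finite samples or local algorithms. For $K>2j$ and $0<c<c_j$, Theorem 4.2 fixes $2j$ moments of the limit without identifying it, so further transitions may occur there. The worst-case exponent for $2\le d\le\lceil K/2\rceil$ is also not determined here.

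# Appendix

## A Preliminaries

Throughout the appendices, set

$$s\triangleq\tau^{-2},\qquad t\triangleq\sigma^2-\tau^2,\qquad\varepsilon\triangleq st=\rho^{-2}-1.$$

All our results assume $|1-\rho^2|=o(\mathrm{SNR})$. Hence $t\to0$, $s=(1+o(1))\mathrm{SNR}$ and $\varepsilon=(1+o(1))(1-\rho^2)$. We take $|t|\le1$ and $s$ sufficiently small.

Let $X$ be uniform on the true means, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. Define

$$M_n^t\triangleq\mathbb E(X+\sqrt t\,Z)^{\otimes n},$$

with $\sqrt t$ imaginary when $t<0$. This is a real polynomial in $t$. It satisfies

$$M_1^t=0,\qquad M_2^t=M_2(\boldsymbol\mu^\star)+tI_d,\qquad M_n^t=M_n(\boldsymbol\mu^\star)+O(|t|).$$

### A.1 Localization

Call $\boldsymbol\mu$ *$B$-admissible* if $\max_k\|\mu_k\|\le B$ and $\|M_1(\boldsymbol\mu)\|\le B\sqrt s$. We say *admissible* when $B$ is independent of $s$ and $t$.

**Lemma A.1.** *There is a constant $B$ such that every $\boldsymbol\mu$ with $D(\boldsymbol\mu)\le D(\boldsymbol\mu^\star)$ is $B$-admissible. In particular, targets exist and are admissible.*

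*Proof.* Joint convexity of the Kullback–Leibler divergence gives

$$D(\boldsymbol\mu^\star)\le\tfrac d2\big(\varepsilon-\log(1+\varepsilon)\big)=O(s^2).$$

By Pinsker's inequality and the triangle inequality, $p_{\boldsymbol\mu,\tau}$ and $p_{\boldsymbol\mu^\star,\tau}$ are within $O(s)$ in total variation.

Integrating the bounded function $e^{-s\|y\|^2/2}$ against both densities gives

$$\frac1K\sum_k\big(1-e^{-s\|\mu_k\|^2/4}\big)=O(s).$$

Hence each $\|\mu_k\|$ is $O(1)$. Integrating $\sin(\sqrt s\,y_i)$ and using (2.1) gives $\frac1K\sum_k\sin(\sqrt s\,\mu_{k,i})=O(s)$. Hence $M_1(\boldsymbol\mu)=O(\sqrt s)$. Existence follows from the continuity of $D$. ∎

### A.2 A moment expansion with relative error

For a fixed integer $L\ge2$, define

$$S(\boldsymbol\mu)\triangleq\sum_{n=1}^L\frac{s^n}{n!}\|M_n(\boldsymbol\mu)-M_n^t\|^2.$$

The next lemma is a variant of the expansions in [3, 12, 20]. Its error is relative to $S$, and it does not require any moments to match exactly.

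**Lemma A.2.** *For fixed $B$, uniformly over $B$-admissible $\boldsymbol\mu$,*

$$|2D(\boldsymbol\mu)-S(\boldsymbol\mu)|\le C\big(sS(\boldsymbol\mu)+s^{L+1}\big).$$

*Consequently, for every such $\boldsymbol\mu$,*

$$S(\boldsymbol\mu_\tau^\star)\le(1+C's)S(\boldsymbol\mu)+C's^{L+1}.\tag{A.1}$$

*Proof.* Divide the observation by $\tau$. With respect to the standard Gaussian measure $\gamma$, the true and fitted densities become

$$f(z)=\frac{(1+\varepsilon)^{-d/2}}K\sum_k\exp\frac{\varepsilon\|z\|^2+2\sqrt s\langle\mu_k^\star,z\rangle-s\|\mu_k^\star\|^2}{2(1+\varepsilon)},\qquad g(z)=\frac1K\sum_ke^{\sqrt s\langle\mu_k,z\rangle-s\|\mu_k\|^2/2}.$$

Function norms below are taken with respect to $\gamma$.

**Step 1: comparison with the $L^2$ distance.** If $|a_k|\le b$ for all $k$, Jensen's inequality and Hoeffding's lemma give

$$0\le\log\Big(\frac1K\sum_ke^{a_k}\Big)-\frac1K\sum_ka_k\le\frac{b^2}2.$$

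Apply this to the terms of the exponents that are linear in $z$. Admissibility and (2.1) yield

$$|\log f(z)|+|\log g(z)|\le Cs(1+\|z\|^2).$$

Taylor's formula for $f\log(f/g)-f+g$ gives

$$2D=\int(f-g)^2W\,d\gamma,\qquad W=\int_0^1\frac{2(1-a)}{af+(1-a)g}\,da.$$

The weight $W$ lies between $1/f$ and $1/g$. Thus $|W-1|\le e^{Cs(1+\|z\|^2)}-1$, and so $\|W-1\|_2=O(s)$. By the Cauchy–Schwarz inequality,

$$\big|2D-\|f-g\|_2^2\big|\le Cs\|f-g\|_4^2.\tag{A.2}$$

**Step 2: Hermite expansion.** We have

$$\int(f-g)\,e^{\langle w,z\rangle-\|w\|^2/2}\,d\gamma(z)=\sum_{n\ge1}\frac{s^{n/2}}{n!}\big\langle M_n^t-M_n(\boldsymbol\mu),w^{\otimes n}\big\rangle.$$

The Hermite component $\chi_n$ of $f-g$ of degree $n$ therefore satisfies

$$\|\chi_n\|_2^2=\frac{s^n}{n!}\|M_n^t-M_n(\boldsymbol\mu)\|^2\le(Cs)^n.$$

The inequality uses $\mathbb E(\|X\|+\|Z\|)^n\le C^n\sqrt{n!}$. It follows that $\|f-g\|_2^2=S+O(s^{L+1})$.

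Gaussian hypercontractivity [11, Chapter 5] states that $\|\chi_n\|_4\le3^{n/2}\|\chi_n\|_2$. Summing over $n$ gives $\|f-g\|_4^2\le C(S+s^{L+1})$. Together with (A.2), this proves the first claim. The second follows from $D(\boldsymbol\mu_\tau^\star)\le D(\boldsymbol\mu)$ and Lemma A.1. ∎

### A.3 Eliminating the directions without signal

Take $L=2j$. Write $\mu_k=u_k+y_k$, with $u_k\in E$ and $y_k\in E^\perp$. Let $M_{n,E}^t$ be the projection of $M_n^t$ onto $E^{\otimes n}$, and set

$$A(\boldsymbol u)\triangleq\sum_{n=1}^{2j}\frac{s^n}{n!}\|M_n(\boldsymbol u)-M_{n,E}^t\|^2,\qquad\Gamma(\boldsymbol u)\triangleq\sum_{n=0}^{2j-1}\frac{s^n}{n!}\Gamma_n(\boldsymbol u).$$

Let $\lambda_1(\boldsymbol u)\le\dots\le\lambda_K(\boldsymbol u)$ be the eigenvalues of $\Gamma(\boldsymbol u)$. For $i>K$, put $\lambda_i=\infty$, with $\psi_\varepsilon(\infty)=\varepsilon^2/2$. Define

$$\Psi(\boldsymbol u)\triangleq A(\boldsymbol u)+\sum_{i=1}^{d-r}\psi_\varepsilon(\lambda_i(\boldsymbol u)).$$

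**Lemma A.3.** *For all $\boldsymbol u$ and $\boldsymbol y$, we have $S(\boldsymbol u+\boldsymbol y)\ge\Psi(\boldsymbol u)$. If $\boldsymbol u$ is bounded and $M_1(\boldsymbol u)=0$, there is $\boldsymbol y$ such that $\boldsymbol u+\boldsymbol y$ is admissible and*

$$S(\boldsymbol u+\boldsymbol y)\le\Psi(\boldsymbol u)+O(s\varepsilon^2).$$

*Proof.* Let $G=\frac sK(\langle y_k,y_l\rangle)_{k,l}$. Let $\omega_1\ge\dots\ge\omega_{d-r}\ge0$ be the eigenvalues of $\frac sK\sum_ky_ky_k^\top$ on $E^\perp$. The nonzero $\omega_i$ are the nonzero eigenvalues of $G$. Put $m=\min(K,d-r)$.

Use an orthonormal basis adapted to $E\oplus E^\perp$, and group the tensor entries in $S$ by their number of indices in $E^\perp$.

- Entries with no such index contribute $A(\boldsymbol u)$.
- Entries with exactly one such index vanish in $M_n^t$. They contribute
$$\sum_{n=1}^{2j}\frac{s^n}{n!}\,n\,\Big\|\frac1K\sum_ky_k\otimes u_k^{\otimes(n-1)}\Big\|^2=\operatorname{tr}(G\,\Gamma(\boldsymbol u)).$$
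- Entries with $n=2$ and two such indices contribute $\frac12\sum_{i=1}^{d-r}(\omega_i-\varepsilon)^2$.
- The remaining entries have $n\ge3$ and at least two such indices. Call their contribution $\mathcal R\ge0$.

The trace inequality for oppositely ordered eigenvalues gives $\operatorname{tr}(G\Gamma)\ge\sum_{i\le m}\omega_i\lambda_i$. Also $\omega_i=0$ for $i>m$. The lower bound now follows from (2.2).

For the upper bound, let $\xi_i$ be orthonormal eigenvectors of $\Gamma(\boldsymbol u)$ for the $\lambda_i$. Let $e_1,\dots,e_m$ be orthonormal in $E^\perp$, and choose

$$\omega_i=(\varepsilon-\lambda_i)_+,\qquad y_k=\sum_{i\le m}\sqrt{K\omega_i/s}\;\xi_{i,k}\,e_i.$$

Then $G=\sum_{i\le m}\omega_i\xi_i\xi_i^\top$, so $S=\Psi+\mathcal R$.

Since $\|y_k\|^2\le K|t|$, every entry counted in $\mathcal R$ is $O(|t|)$, both in $M_n(\boldsymbol u+\boldsymbol y)$ and in $M_n^t$. Thus $\mathcal R=O(s^3t^2)=O(s\varepsilon^2)$. Finally,

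$$s\|M_1(\boldsymbol y)\|^2=\operatorname{tr}(G\Gamma_0)\le\operatorname{tr}(G\Gamma)\le K\varepsilon^2\le Ks^2,$$

which gives admissibility. ∎

### A.4 Eigenvalues in the flat limit

**Lemma A.4.** *Let $\boldsymbol v\in\mathcal V_{2j-2}$ and $N=N_j$. Suppose that $s\to0$ and $\boldsymbol u\to\boldsymbol v$ in $E^K$.*

1. *We have $\liminf\lambda_{N+1}(\boldsymbol u)/s^{j-1}>0$.*
2. *For $i\le N$, we have $\liminf\lambda_i(\boldsymbol u)/s^j\ge\theta_i(\boldsymbol v)$.*
3. *If $u_k=Tv_k$ for linear maps $T\to I$, then $\lambda_i(\boldsymbol u)/s^j\to\theta_i(\boldsymbol v)$ for $i\le N$.*

*Moreover,*

$$j!\sum_{i\le N}\theta_i(\boldsymbol v)-\frac1K\sum_k\|v_k\|^{2j}\quad\text{is constant on }\mathcal V_{2j-1}.\tag{A.3}$$

*Proof.* For part 1, note that $\Gamma(\boldsymbol u)\succeq\frac{s^{j-1}}{(j-1)!}\sum_{n<j}\Gamma_n(\boldsymbol u)$. The sum converges to a positive semidefinite matrix whose kernel has dimension $N$.

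For part 2, suppose that the lower limit $\ell$ is finite. Pass to a subsequence along which it is attained, and along which the span of the first $i$ eigenvectors converges to an $i$-dimensional space $U$.

A unit vector $\xi$ in that span satisfies $\frac{s^n}{n!}\xi^\top\Gamma_n(\boldsymbol u)\xi\le\lambda_i(\boldsymbol u)$ for each $n\le j$. The cases $n<j$ give $U\subseteq\mathcal P(\boldsymbol v)^\perp$. The case $n=j$ shows that the form $\Gamma_j(\boldsymbol v)/j!$ is at most $\ell$ on unit vectors of $U$. The min–max principle gives $\theta_i(\boldsymbol v)\le\ell$.

For part 3, the map $T$ is eventually invertible, so $\mathcal P(\boldsymbol u)=\mathcal P(\boldsymbol v)$. On the orthogonal complement of this space, the form $\Gamma(\boldsymbol u)/s^j$ converges to $\Gamma_j(\boldsymbol v)/j!$. The min–max principle gives $\limsup\lambda_i(\boldsymbol u)/s^j\le\theta_i(\boldsymbol v)$, and part 2 gives the reverse bound.

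For (A.3), write $z^I=z_{i_1}\cdots z_{i_j}$ for $I\in\{1,\dots,d\}^j$, and let $w_I=(v_k^I)_k$. Then $\Gamma_j(\boldsymbol v)=\frac1K\sum_Iw_Iw_I^\top$. Hence

$$j!\sum_i\theta_i(\boldsymbol v)=\frac1K\sum_I\operatorname{dist}(w_I,\mathcal P(\boldsymbol v))^2=\frac1K\sum_k\|v_k\|^{2j}+\sum_I\min_{\deg q<j}\frac1K\sum_k\big(q(v_k)^2-2q(v_k)v_k^I\big).$$

The last term involves only moments of order at most $2j-1$. ∎

## B Mean estimation near correct specification: proofs

### B.1 Proof of Theorem 3.1

The hypothesis is $\varepsilon=o(s^{j-1})$. Lemma A.1 gives existence and boundedness. Pass to a subsequence along which $\boldsymbol\mu_\tau^\star\to\hat{\boldsymbol v}$. Let $\hat{\boldsymbol u}$ be the projection of the target onto $E^K$.

**Step 1: competitors.** Fix $\boldsymbol v\in\mathcal V_{2j-1}$, and let $a(\boldsymbol v)$ be the first term of (3.1). Let $\Sigma$ be $M_2(\boldsymbol\mu^\star)$, viewed as a positive definite operator on $E$. Put $T=(I+t\Sigma^{-1})^{1/2}$.

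The configuration $T\boldsymbol v$ matches $M_{1,E}^t$ and $M_{2,E}^t$ exactly. For $3\le n\le2j$,

$$M_n(T\boldsymbol v)-M_{n,E}^t=M_n(\boldsymbol v)-M_n(\boldsymbol\mu^\star)+O(|t|).$$

Therefore

$$A(T\boldsymbol v)=s^{2j}(a(\boldsymbol v)+o(1))+O(s\varepsilon^2),\qquad\Psi(T\boldsymbol v)=O(s^{2j}+\varepsilon^2).$$

Lemma A.3 and (A.1) now give

$$\Psi(\hat{\boldsymbol u})\le S(\boldsymbol\mu_\tau^\star)\le\Psi(T\boldsymbol v)+O(s\varepsilon^2+s^{2j+1}).\tag{B.1}$$

**Step 2: the first $2j-2$ moments.** By (B.1), $S(\boldsymbol\mu_\tau^\star)=o(s^{2j-2})$. Hence $\hat{\boldsymbol v}\in\mathcal V_{2j-2}\subset E^K$, and $\hat{\boldsymbol u}\to\hat{\boldsymbol v}$.

By Lemma A.4(1), for $i>N_j$ both $\lambda_i(\hat{\boldsymbol u})$ and $\lambda_i(T\boldsymbol v)$ eventually exceed $\varepsilon$. The corresponding terms equal $\varepsilon^2/2$ at both ends of (B.1), and they cancel. With $N'=\min(N_j,d-r)$, we obtain

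$$A(\hat{\boldsymbol u})+\sum_{i\le N'}\psi_\varepsilon(\lambda_i(\hat{\boldsymbol u}))\le s^{2j}(a(\boldsymbol v)+o(1))+\sum_{i\le N'}\psi_\varepsilon(\lambda_i(T\boldsymbol v))+O(s\varepsilon^2).\tag{B.2}$$

**Step 3: the moment of order $2j-1$.** When $\varepsilon\le0$, the two sums in (B.2) are equal. When $\varepsilon>0$, the left sum is nonnegative, and the right sum is $O(\varepsilon s^j)$ by Lemma A.4(3). In both cases,

$$A(\hat{\boldsymbol u})=O(s^{2j}+|\varepsilon|s^j+s\varepsilon^2)=o(s^{2j-1}).$$

Thus $\hat{\boldsymbol v}\in\mathcal V_{2j-1}$, which proves part 1. For the remaining parts, the dimension assumption gives $N'=N_j$.

**Step 4: between the critical scales.** Suppose that $\varepsilon/s^j\to\infty$. Drop $A(\hat{\boldsymbol u})\ge0$ from (B.2) and divide by $\varepsilon s^j$. Both $s^{2j}$ and $s\varepsilon^2$ are $o(\varepsilon s^j)$.

For each fixed $\theta\ge0$, we have $\psi_\varepsilon(\theta s^j)/(\varepsilon s^j)\to\theta$. The monotonicity of $\psi_\varepsilon$ and Lemma A.4(2)–(3) therefore give

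$$\sum_i\theta_i(\hat{\boldsymbol v})\le\sum_i\theta_i(\boldsymbol v).$$

Since $\boldsymbol v\in\mathcal V_{2j-1}$ was arbitrary, (A.3) proves part 2.

**Step 5: the critical scale.** Suppose that $\varepsilon/s^j\to c$. Divide (B.2) by $s^{2j}$. We have

$$s\varepsilon^2=o(s^{2j}),\qquad\liminf\frac{A(\hat{\boldsymbol u})}{s^{2j}}\ge a(\hat{\boldsymbol v}),\qquad\frac{\psi_\varepsilon(\lambda)}{s^{2j}}=\psi_{\varepsilon/s^j}(\lambda/s^j).$$

The function $\psi$ is jointly continuous and nondecreasing in $\lambda$. Lemma A.4(2)–(3) gives $\Lambda_c(\hat{\boldsymbol v})\le\Lambda_c(\boldsymbol v)$, which proves part 3. ∎

### B.2 Proof of Proposition 3.3

The minimizers in Theorem 3.1(2) form a compact, permutation-invariant set. It therefore suffices to show that almost no $\boldsymbol x\in(\mathbb R^r)^K$ minimizes $\sum_k\|x_k\|^{2j}$ among the configurations sharing its first $2j-1$ moments. This property is invariant under translation and scaling, so we may ignore (2.1).

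For a polynomial $q$ on $\mathbb R^r$, put $P_q(\boldsymbol x)=\sum_kq(x_k)$. Let $\mathbb F_0$ be the field generated over $\mathbb R$ by the $P_q$ with $\deg q\le2j-1$. Its transcendence degree is at most $\binom{r+2j-1}r-1<Kr$. Let $\mathbb F$ be the field of rational functions of $\boldsymbol x$ that are algebraic over $\mathbb F_0$.

**Step 1: $P_{\|z\|^{2j}}\notin\mathbb F$.** Suppose otherwise. The forms $q$ of degree $2j$ with $P_q\in\mathbb F$ make up a linear space that is invariant under $GL_r$. This space contains $\|Qz\|^{2j}$ for all invertible $Q$, and by continuity for all $Q$. It thus contains every power $\langle w,z\rangle^{2j}$, and hence every form of degree $2j$.

Consider the derivations

$$\partial_{ab}=\sum_kx_{k,a}x_{k,b}\frac{\partial}{\partial x_{k,b}},\qquad\text{for which}\quad\partial_{ab}P_{z^\alpha}=\alpha_bP_{z_az^\alpha}.$$

They raise the degree by one, so they map $\mathbb F_0$ into $\mathbb F$. Differentiating a minimal polynomial over $\mathbb F_0$ shows that they also map $\mathbb F$ into $\mathbb F$. By induction on the degree, every $P_q$ lies in $\mathbb F$.

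By Newton's identities, all $Kr$ coordinates $x_{k,a}$ are then algebraic over $\mathbb F_0$. This contradicts the bound on its transcendence degree.

**Step 2: generic configurations are not critical.** By the Jacobian criterion, the transcendence degree of a family of real polynomials equals the generic rank of its Jacobian. Step 1 therefore gives two facts for $\boldsymbol x$ outside a proper algebraic set. The map given by the first $2j-1$ moments has constant rank near $\boldsymbol x$. The gradient of $P_{\|z\|^{2j}}$ is not in the span of the gradients of these moments.

By the constant rank theorem, the fiber through $\boldsymbol x$ is locally a manifold, and $P_{\|z\|^{2j}}$ has nonzero derivative along it. So $\boldsymbol x$ is not a minimizer. ∎

## C Collinear Gaussian mixtures: proofs

### C.1 Proof of Lemma 4.1

**Step 1: a $j$-spread vector is not a minimizer.** Let $k_1,\dots,k_j$ be pairwise nonconsecutive gaps of $\boldsymbol u$. The polynomial

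$$q(z)=\prod_{i=1}^j(z-u_{k_i})(z-u_{k_i+1})$$

is negative on each of the $j$ disjoint intervals $(u_{k_i},u_{k_i+1})$. For small $\eta>0$, the polynomial $q+\eta$ has two roots in each interval.

Replace the $2j$ selected entries of $\boldsymbol u$ by these roots. By Newton's identities, the first $2j-1$ power sums are unchanged, and the next one decreases by $2j\eta$.

**Step 2: a vector that is not $j$-spread is the strict minimizer.** Let $\boldsymbol u\ne\boldsymbol v$ be sorted vectors in $\mathcal V_{2j-1}$ with $m_{2j}(\boldsymbol v)\le m_{2j}(\boldsymbol u)$. We show that $\boldsymbol u$ is $j$-spread.

Let $n_{\boldsymbol u}(z)=\#\{k:u_k\le z\}$. Then $F=n_{\boldsymbol v}-n_{\boldsymbol u}$ is a nonzero, compactly supported, integer-valued step function. For every polynomial $p$,

$$\int p'F=\sum_kp(u_k)-\sum_kp(v_k).$$

Hence $\int qF=0$ if $\deg q\le2j-2$, and $\int qF\ge0$ if $q$ is monic of degree $2j-1$.

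Suppose that $F$ has $\ell$ sign changes. Take a monic polynomial $q$ of degree $\ell$ with a root at each sign change. Then $\int qF$ is nonzero and has the sign of the last nonzero value of $F$. So either $\ell\ge2j$, or $\ell=2j-1$ and the last sign is positive. In both cases there are points

$$a_1<b_1<\dots<a_j<b_j\qquad\text{with}\quad F(a_i)<0<F(b_i).$$

Put $k_i=n_{\boldsymbol u}(a_i)$. Since $F$ is integer-valued,

$$1\le n_{\boldsymbol v}(a_i)+1\le k_i\le n_{\boldsymbol u}(b_i)\le n_{\boldsymbol v}(b_i)-1\le K-1.$$

Thus $u_{k_i}\le a_i<u_{k_i+1}$, so $k_i$ is a gap. Also $k_{i+1}\ge n_{\boldsymbol v}(b_i)+1\ge k_i+2$. Hence $\boldsymbol u$ is $j$-spread.

**Step 3: conclusion.** A minimizer exists by compactness. Steps 1 and 2 give its characterization and its uniqueness.

A vector with at least $2j$ distinct entries has at least $2j-1$ gaps. Taking every other gap shows that it is $j$-spread. So $\boldsymbol x^{(j)}$ has at most $2j-1$ distinct entries, and $\boldsymbol x$ is not the minimizer. ∎

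### C.2 Proof of Theorem 4.2

Here $r=1$ and $N_j=K-j$, so the dimension condition of Theorem 3.1 holds. By passing to subsequences, we may assume that $(1-\rho^2)/\mathrm{SNR}^j\to c\in[0,\infty]$ with $c\ne c_j$. If $c=\infty$, the claim follows from Theorem 3.1(2) and Lemma 4.1. Assume that $c<\infty$.

**Step 1: reduction to one variable.** The matrix $\Gamma_j(\boldsymbol v)$ has rank at most one. Hence $\theta_{N_j}(\boldsymbol v)=h_j(\boldsymbol v)/j!$, and the other $\theta_i$ vanish.

By (A.3), $h_j-m_{2j}$ is constant on $\mathcal V_{2j-1}$. Put $h^-=h_j(\boldsymbol x^{(j)})$ and $h^\star=h_j(\boldsymbol x)>h^-$. By Lemma 4.1, $h_j\ge h^-$ on $\mathcal V_{2j-1}$, with equality only at the permutations of $\boldsymbol x^{(j)}$. Moreover, $h_j=h^\star$ exactly on $\mathcal V_{2j}$.

Let $\kappa=\sqrt{2/(2j)!}$, and define

$$\alpha(h)=c-\frac h{j!},\qquad\beta(h)=\kappa(h^\star-h),\qquad\phi(h)=\beta(h)^2-\alpha(h)_+^2.$$

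Then $2\Lambda_c(\boldsymbol v)=c^2+\phi(h_j(\boldsymbol v))$. For $h>h^\star$ we have $\phi(h)>\phi(h^\star)$. It remains to minimize $\phi$ on $[h^-,h^\star]$, where $\beta\ge0$.

**Step 2: the minimum is at an endpoint.** Since $\binom{2j}j>2$ for $j\ge2$, we have $\kappa<1/j!$. Hence $\alpha-\beta$ is strictly decreasing. By (4.1), its value at $h^-$ is $c-c_j$.

If $c<c_j$, then $\alpha<\beta$ throughout $[h^-,h^\star]$. Thus $\phi(h^\star)=0$, and $\phi>0$ elsewhere. The minimizers of $\Lambda_c$ are the points of $\mathcal V_{2j}$.

If $c>c_j$, the set where $\alpha>\beta$ is an interval starting at $h^-$. On it, $\phi=-(\alpha-\beta)(\alpha+\beta)$ is negative and strictly increasing, because both factors are positive and strictly decreasing. Off it, $\phi\ge0$. The minimizers of $\Lambda_c$ are the permutations of $\boldsymbol x^{(j)}$.

Theorem 3.1(3) completes the proof. ∎

### C.3 Proof of Proposition 4.3

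**Step 1: $d=1$.** The entries of $\boldsymbol x$ are distinct, so the map $(m_1,\dots,m_K)$ has an invertible Jacobian at $\boldsymbol x$, of Vandermonde type. For small $t$, there is therefore a vector $\boldsymbol u$ near $\boldsymbol x$ with $m_n(\boldsymbol u)=M_n^t$ for all $n\le K$. It is admissible, because $M_1^t=0$.

With $L=K$ we have $S(\boldsymbol u)=0$, so (A.1) gives $S(\boldsymbol\mu_\tau^\star)=O(s^{K+1})$. Hence every limit point lies in $\mathcal V_K$.

**Step 2: $\rho\ge1$.** Split the observation as $Y=Y_E+Y_\perp$, and the fitted means as $\mu_k=u_k+y_k$. Passing from $\boldsymbol u$ to $\boldsymbol u+\boldsymbol y$ multiplies the $k$th fitted component density by

$$\exp\big(s\langle Y_\perp,y_k\rangle-s\|y_k\|^2/2\big).$$

Under the true law, $Y_\perp$ is independent of $Y_E$, and this factor has mean $\exp(s\varepsilon\|y_k\|^2/2)\le1$. The ratio $p_{\boldsymbol u+\boldsymbol y,\tau}(Y)/p_{\boldsymbol u,\tau}(Y)$ is a convex combination of these factors, with weights depending only on $Y_E$. Jensen's inequality gives $D(\boldsymbol u)\le D(\boldsymbol u+\boldsymbol y)$.

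On $E^K$, the objective $D$ is the one-dimensional objective plus a constant. So the projection of a target onto $E^K$ is a one-dimensional target, and it converges to $\boldsymbol x$ up to permutation by Step 1. The orthogonal part tends to zero by Theorem 3.1(1) with $j=2$. ∎

### C.4 Proof of Corollary 4.4 and verification of Table 1

By Theorem 4.2, and since sorted matching is optimal on a line,

$$\lim\mathrm{MSE}(\rho_j)=\|\boldsymbol x^{(j)}-\boldsymbol x\|^2/\|\boldsymbol x\|^2>0.$$

By Lemma 4.1, we can identify $\boldsymbol x^{(j)}$ by exhibiting a vector that has the correct first $2j-1$ moments and is not $j$-spread. All vectors below are symmetric, so their odd moments vanish.

**Step 1: six means.** We have

$$7^2+8^2+15^2=2\cdot13^2,\qquad7^4+8^4+15^4=2\cdot13^4.$$

Hence

$$\boldsymbol x^{(3)}=(-13,-13,0,0,13,13),\qquad\boldsymbol x^{(2)}=13\sqrt{2/3}\,(-1,-1,-1,1,1,1).$$

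The corresponding errors are $156/676=3/13$ and $2-10\sqrt6/13$. This proves part 1.

For the thresholds, note that $h_j(\boldsymbol x^{(j)})=0$ for $j=2,3$, since $\boldsymbol x^{(j)}$ takes only $j$ values. Also

$$m_2(\boldsymbol x)=\frac{338}3,\qquad m_4(\boldsymbol x)=\frac32m_2(\boldsymbol x)^2,\qquad m_6(\boldsymbol x)-m_6(\boldsymbol x^{(3)})=840^2.$$

After normalization, (4.1) gives

$$c_2=\frac1{4\sqrt3}\approx0.1443,\qquad c_3=\frac{840^2}{(338/3)^3\sqrt{360}}\approx0.0260.$$

Table 1 now follows from Theorem 4.2 and Proposition 4.3.

**Step 2: eight means.** For small $\delta>0$, let $\boldsymbol x$ have the eight distinct entries

$$\pm\sqrt{\delta^2+w},\qquad w\in\{0,\ \delta,\ 1-\delta,\ 1\}.$$

We first find $\boldsymbol x^{(3)}$. For $a>b>0$, the vector $(-a,-a,-b,0,0,b,a,a)$ has gaps $2,3,5,6$, so it is not $3$-spread. It matches five moments of $\boldsymbol x$ when

$$2a^2+b^2=2+4\delta^2,\qquad2a^4+b^4=2-2\delta+6\delta^2+4\delta^4.$$

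Eliminating $a^2$ gives

$$3b^4-(4+8\delta^2)b^2+4\delta+4\delta^2+8\delta^4=0.$$

There is thus a solution with $b^2=\delta+O(\delta^2)$ and $a^2=1-\delta/2+O(\delta^2)$. Comparing entries gives $\|\boldsymbol x^{(3)}-\boldsymbol x\|^2=O(\delta^2)$.

We next find $\boldsymbol x^{(4)}$. Put $U(z)=(z^2-\delta^2)(z^2-\delta^2-1)$ and $\eta=\delta(1-\delta)/2$. Then

$$\prod_k(z-x_k)=U(U+2\eta)=(U+\eta)^2-\eta^2.$$

The polynomial $(U+\eta)^2$ has the four real double roots

$$\pm\sqrt{\delta^2+w_-},\quad\pm\sqrt{\delta^2+w_+},\qquad\text{where}\quad w_\pm=\tfrac12\big(1\pm\sqrt{1-4\eta}\big).$$

It differs from $\prod_k(z-x_k)$ by a constant, so its roots match seven moments of $\boldsymbol x$. They have only three gaps, and so they form $\boldsymbol x^{(4)}$.

Since $w_-=\delta/2+O(\delta^2)$, every entry of $\boldsymbol x^{(4)}$ has modulus at least $(1-o(1))\sqrt{\delta/2}$. On the other hand, $\boldsymbol x$ has the entry $\delta$. Hence $\|\boldsymbol x^{(4)}-\boldsymbol x\|^2\ge\delta/4$ for small $\delta$.

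The ratio of the two limiting errors is therefore at least a constant times $1/\delta$. Choosing $\delta$ small enough proves part 2. ∎
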